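# Hessian Rank and State Dimension for Optimal Control Transcriptions of Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear program can be solved by differential dynamic programming (DDP) once it has been transcribed into a discrete optimal control problem. We determine how many state variables a transcription needs. The objective is twice continuously differentiable, and its variables come in a given order. Auxiliary controls are allowed and are minimized out. Their minimum must be attained on the dense open set where the off-diagonal Hessian blocks have locally constant rank. Under these conventions: (i) the least state dimension at a stage equals the largest rank of the Hessian block coupling the earlier variables to the remaining ones, and (ii) one transcription, with linear dynamics, attains these dimensions at all stages simultaneously.

Near a point of that open set with positive-definite Hessian, the losses can be made strongly convex, and the DDP step from the minimizing states is the Newton step for the original program. On a cube inside the set, the number of discrete states needed for accuracy $\varepsilon$ at a stage of rank $\rho$ has exact order $\varepsilon^{-\rho/2}$. Examples show that the auxiliary controls cannot be omitted and that, for objectives of finite smoothness, attainment cannot be required everywhere.

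**Key Words.** Nonlinear programming, optimal control, differential dynamic programming, minimal realization, quasiseparable matrices.

## 1. Introduction

Let $V(u)$ be a function of a policy $u=(u_1,\dots,u_n)$, where $u_i\in\mathbb R^m$ and $n\ge2$. Throughout, $V$ is of class $C^p$ on $\mathbb R^{nm}$, with $2\le p\le\infty$. To minimize $V$ by dynamic programming, one looks for a representation

$$V(u)=\sum_{i=1}^n L_i(x_i,u_i),\qquad x_{i+1}=f_i(x_i,u_i), \tag{1}$$

with states $x_i$ of small dimension. Under (1), the controls before stage $i$ interact with the remaining ones only through $x_i$. Hence the Hessian block

$$H_i(u)=\left[\partial^2V/\partial u_j\,\partial u_k\right]_{j<i\le k},\qquad 2\le i\le n, \tag{2}$$

has rank at most $\dim x_i$. Our question is the converse. If the Hessian of $V$ has, at every policy, the rank structure of a control problem with few states, must $V$ come from such a problem?

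In the literal form (1), it need not. There are analytic, strongly convex objectives for which every block (2) has rank one, although (1) requires $\dim x_i\ge i-1$. The answer becomes affirmative once the control problem may contain auxiliary controls, over which one also minimizes. We require this minimum to be attained wherever the ranks of (2) are locally constant, and prove that the least state dimension at stage $i$ is then exactly $\max_u\operatorname{rank}H_i(u)$. If the ranks are constant, the minimum is attained at every policy.

Section 2 defines transcriptions, and Section 3 collects notation. Section 4 proves the dimension theorem and derives consequences for DDP and for minimax problems. The examples of Section 5 illustrate the theorem and mark its limits. Section 6 treats finite state sets.

The question comes from Murray and Yakowitz (Ref. 1), who compared DDP with Newton's method on programs admitting a representation (1). They had earlier transcribed standard test problems into this form (Ref. 2). In Ref. 1, they observed that a stagewise Newton method would solve, in $O(n)$ operations, every linear system whose matrix is the Hessian of a control problem. Such methods were supplied by Pantoja (Ref. 3) and by Dunn and Bertsekas (Ref. 4). The matrices in question are now called quasiseparable. Their realization theory (Refs. 5 and 6) identifies minimal state dimensions with off-diagonal ranks, and so answers our question for quadratic $V$. For general $V$, it gives a separate linear system at each policy, and does not say whether these systems fit together into one nonlinear problem.

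The closest nonlinear antecedent is due to Abelson (Ref. 7). He bounded from below, by the rank of the mixed Hessian, the number of real messages that two processors must exchange to evaluate a function. Related bounds occur in mechanism design (Ref. 8). States computed from the past alone, as in (1), are the subject of Leontief's separability conditions (Ref. 9) and of nonlinear realization theory (Ref. 10). Jones and Peet (Ref. 11) construct such states for many nonseparable objectives, and note the lack of an evident test for the existence of a small representation. Xu (Ref. 12) studies the memory dimension of weighted infinite-horizon criteria through Hankel ranks. We know of no earlier result showing that the ranks of (2) can be attained, simultaneously at all stages, for a general smooth objective.

Several of our tools are borrowed. The local construction uses envelopes of complete integrals and the method of characteristics (Ref. 13). For two stages it is close to that classical theory. Its use of coordinate slices is a min-plus counterpart of cross interpolation for tensor trains (Ref. 14). The lower bound combines the fooling-set argument of communication complexity with Minty's change of variables (Ref. 15), which McCann, Pass, and Warren (Ref. 16) used similarly in optimal transport.

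## 2. Description of Transcriptions

Consider a control problem with states $x_i\in\mathbb R^{d_i}$, controls $(u_i,v_i)$, and performance index

$$J(u,v)=\sum_{i=1}^nL_i(x_i,u_i,v_i),\qquad x_{i+1}=f_i(x_i,u_i,v_i). \tag{3}$$

The auxiliary controls $v_i$ may have any finite dimensions. The functions $L_i$ and $f_i$ are $C^2$ and are defined for all values of their arguments. The initial state is fixed and the final state is unused, so we put $d_1=d_{n+1}=0$.

**Definition 2.1.** Problem (3) is a *transcription* of $V$ if

$$V(u)=\inf_vJ(u,v)\qquad\text{for every }u. \tag{4}$$

It is *exact at* $u$ if the infimum is attained there.

A transcription is *direct* if it has no auxiliary controls. It then has the form (1) and is exact everywhere. It is *free* if its dynamics are $x_{i+1}=v_i$. In the free case, we identify $v$ with $x=(x_2,\dots,x_n)$ and write

$$J(u,x)=\sum_{i=1}^nL_i(x_i,u_i,x_{i+1}). \tag{5}$$

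When a stage $i\ge2$ is under discussion, we split the policy into its past and future,

$$u=(a,b),\qquad a=(u_1,\dots,u_{i-1}),\qquad b=(u_i,\dots,u_n),$$

and similarly write $v=(v^-,v^+)$. Then

$$J(u,v)=P(a,v^-)+G(x_i,b,v^+), \tag{6}$$

where $x_i$ depends only on $(a,v^-)$. The function $G$ is the cost of running (3) from an arbitrary state at stage $i$. It is $C^2$ on the whole space.

## 3. Notation for Ranks and Local Extrema

Subscripts naming variables denote partial derivatives. The Hessian of $V$ is $\mathcal V$, and inequalities between symmetric matrices refer to definiteness. Put

$$r_i=\max_u\operatorname{rank}H_i(u),\qquad 2\le i\le n.$$

A policy is *regular* if every $H_i$ has constant rank near it. The regular policies form an open set. This set is dense, because rank is lower semicontinuous, so that a point maximizing $\sum_i\operatorname{rank}H_i$ over a given open set is regular. If $V$ is real analytic, the irregular policies lie in the zero sets of finitely many nontrivial minors and have measure zero.

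For a fixed stage $i$ and policies $u=(a,b)$, $u'=(a',b')$, the cost of exchanging futures is

$$\Delta(u,u')=V(a,b')+V(a',b)-V(a,b)-V(a',b'). \tag{7}$$

A *separating family of dimension* $r$ at stage $i$ is a family of policies $u(s)$, indexed by a nondegenerate cube in $\mathbb R^r$, such that

$$\Delta(u(s),u(s'))\ge\tfrac12|s-s'|^2\qquad\text{for all }s,s'. \tag{8}$$

No continuity in $s$ is required.

Suppose that $g(y,z)$ is $C^p$ near the origin, with $g_z(0,0)=0$ and $g_{zz}(0,0)>0$. By the implicit function theorem, $g_z=0$ has a unique small solution $z(y)$ for small $y$, and this solution is $C^{p-1}$. We write

$$h(y)=\operatorname*{lmin}_z\,g(y,z)=g(y,z(y))$$

for the local minimum. The symbol $\operatorname{lmax}$ is used in the same way when $g_{zz}(0,0)<0$. In either case,

$$h_y=g_y,\qquad h_{yy}=g_{yy}-g_{yz}g_{zz}^{-1}g_{zy}, \tag{9}$$

with the right sides evaluated at $(y,z(y))$. The first identity shows that $h$ is again $C^p$.

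## 4. Hessian Rank and Minimal State Dimension

This section establishes three facts.

(i) A transcription that is exact at the regular policies has $d_i\ge r_i$.

(ii) Near a regular policy, a free representation whose state dimensions are the local ranks can be constructed explicitly from $V$.

(iii) These local representations can be joined into one transcription with $d_i=r_i$.

**Overview of the Proof.** Two trajectories with nearly equal states and costates can exchange futures at little cost. The members of a separating family cannot, and this forces the state space to be large (Lemmas 4.1 and 4.2). In the other direction, constant rank means that all the functions $V(a,\cdot)$ solve a single system of first-order partial differential equations (Lemma 4.3). We construct a family of solutions with as many parameters as the rank, and show that the other solutions we need are lower envelopes of it (Lemma 4.4). The parameters serve as the state, and the envelope formula is the dynamic programming recursion. Finally, different local representations are placed in disjoint parts of the same state space (Lemma 4.5).

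**Lemma 4.1.** If $\operatorname{rank}H_i(\bar u)\ge r\ge1$, then every neighborhood of $\bar u$ contains a separating family of dimension $r$ at stage $i$.

**Proof.** Choose matrices $R_1,R_2$ with $R_1^TH_i(\bar u)R_2=I_r$, and set $u(s)=(\bar a+R_1s,\ \bar b-R_2s)$. For any two policies,

$$\Delta(u,u')=-\int_0^1\!\!\int_0^1(a'-a)^TH_i\big(a+\theta_1(a'-a),\,b+\theta_2(b'-b)\big)(b'-b)\,d\theta_1\,d\theta_2.$$

Thus $\Delta(u(s),u(s'))$ is an average of the numbers $(s'-s)^TR_1^TH_iR_2(s'-s)$. Continuity of $H_i$ gives (8) on every sufficiently small cube about the origin. □

**Lemma 4.2.** If a transcription is exact at every member of a separating family of dimension $r$ at stage $i$, then $d_i\ge r$.

**Proof.** For each $s$, choose a minimizer in (4) at $u(s)$, and let $x(s)$ be its state at stage $i$. In the notation of (6), put

$$w(s)=(b(s),v^+(s)),\qquad \lambda(s)=G_x(x(s),w(s)).$$

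The parameter cube is the union of the sets

$$Q_N=\{s:\ |x(s)|\le N,\ |w(s)|\le N\},\qquad N=1,2,\dots.$$

Fix $N$, and let $C>0$ bound $\|G_{xx}\|$ on $\{|x|\le N,\ |w|\le N\}$. Take $s,s'\in Q_N$, and use primes for the quantities belonging to $s'$.

Joining the past controls of one minimizer to the future controls of the other gives upper bounds for $V(a,b')$ and $V(a',b)$. When these are inserted in (7), the terms $P$ cancel. By Taylor's theorem,

$$
\begin{aligned}
\tfrac12|s-s'|^2&\le[G(x',w)-G(x,w)]+[G(x,w')-G(x',w')]\\
&\le-(\lambda-\lambda')\cdot(x-x')+C|x-x'|^2\\
&\le\frac1{4C}\,\big|(2Cx-\lambda)-(2Cx'-\lambda')\big|^2 .
\end{aligned}
$$

On $Q_N$, therefore, $s$ is a Lipschitz function of the vector $2Cx(s)-\lambda(s)\in\mathbb R^{d_i}$. If $d_i<r$, each $Q_N$ has measure zero in $\mathbb R^r$, and these sets cannot cover a cube. □

We turn to the local construction. Fix a regular policy $\bar u$, and put $\rho_i=\operatorname{rank}H_i(\bar u)$. After a translation, $\bar u=0$. A linear function of $u$ can be distributed among the losses, so we may also assume that $\nabla V(0)=0$. Through the proof of Theorem 4.1, all identities are understood near the origin.

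At stage $i$, select $\rho_i$ coordinates $s$ of $a$ and $\rho_i$ coordinates $t$ of $b$ for which

$$\Gamma=V_{st}(0)$$

is nonsingular. Denote the other coordinates by $\sigma$ and $\tau$, so that $a=(s,\sigma)$ and $b=(t,\tau)$. Write $S_is=(s,0)$ and $T_it=(t,0)$. If $\rho_i=0$, the variables $s,t,x_i$ are absent, and operations on them are omitted.

**Lemma 4.3.** There is a $C^1$ function $\Psi$ such that $W=V$ satisfies

$$W_\tau=\Psi(b,W_t). \tag{10}$$

Call a $C^p$ function $W(y,b)$, with any parameter vector $y$, *admissible at stage* $i$ if it satisfies (10) and $\nabla W(0)=0$. Two admissible functions that agree for $\tau=0$ agree near the origin.

**Proof.** Since $\Gamma$ is nonsingular, we may use $\pi=V_t$ as a coordinate in place of $s$ and write $V_\tau=\Psi(b,\pi,\sigma)$. The Jacobian of $V_b=(\pi,\Psi)$ with respect to $(\pi,\sigma)$ is

$$\begin{bmatrix}I_{\rho_i}&0\\ \Psi_\pi&\Psi_\sigma\end{bmatrix}.$$

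Its rank is that of $H_i$, namely $\rho_i$. Hence $\Psi_\sigma=0$, which proves (10).

Let $W$ and $\widetilde W$ be admissible and agree for $\tau=0$. Their difference $h=W-\widetilde W$ satisfies

$$h_\tau=\Lambda h_t,\qquad \Lambda(y,t,\tau)=\int_0^1\Psi_\pi(b,\widetilde W_t+\theta h_t)\,d\theta,$$

and $\Lambda$ is continuous. Given small $(y,t,\tau)$, Peano's theorem provides a solution of

$$\gamma'(\theta)=-\Lambda(y,\gamma(\theta),\theta\tau)^T\tau,\qquad \gamma(1)=t.$$

The right side is $O(|\tau|)$, so the solution exists on $[0,1]$ and remains small. The derivative of $h(y,\gamma(\theta),\theta\tau)$ with respect to $\theta$ vanishes. Therefore $h(y,t,\tau)=h(y,\gamma(0),0)=0$. □

For $2\le i\le n$ and a number $\mu_i>\|V_{ss}(0)\|$, define

$$B_i(x,b)=\operatorname*{lmax}_s\,\big[V(S_is,b)-\tfrac12\mu_i|s|^2+x\cdot s\big],\qquad x\in\mathbb R^{\rho_i}. \tag{11}$$

Put $E=(\mu_iI-V_{ss}(0))^{-1}>0$. By (9), we have $\nabla B_i(0)=0$ and, at the origin,

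$$(B_i)_{xt}=E\Gamma,\qquad (B_i)_{bb}=V_{bb}+V_{bs}EV_{sb},\qquad (B_i)_{tt}=V_{tt}+\Gamma^TE\Gamma. \tag{12}$$

Also by (9), $(B_i)_b(x,b)$ equals $V_b$ at a small policy having the same future $b$. Hence $B_i$ is admissible at stage $i$. For the same reason, when $i<n$, it is admissible at stage $i+1$, with parameter $y=(x,u_i)$.

**Lemma 4.4.** Let $W(y,b)$ be admissible at stage $i$, and suppose that $W_{tt}(0)<(B_i)_{tt}(0)$. Then the local extrema

$$L(y,x)=\operatorname*{lmax}_t\,[W(y,T_it)-B_i(x,T_it)], \tag{13}$$

$$\widetilde W(y,b)=\operatorname*{lmin}_x\,[L(y,x)+B_i(x,b)] \tag{14}$$

are defined, and $\widetilde W=W$.

**Proof.** We drop the index $i$ and put $D=B_{tt}(0)-W_{tt}(0)>0$. At the origin, the bracket in (13) has zero gradient, and its Hessian in $t$ is $-D$. So $L$ is defined. If $\hat t(y,x)$ is the maximizer, then (9) gives

$$L_x(y,x)=-B_x(x,T\hat t(y,x)). \tag{15}$$

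At the origin, (9) also gives

$$L_{xx}+B_{xx}=B_{xt}D^{-1}B_{tx}.$$

This matrix is positive definite, because $B_{xt}=E\Gamma$ is nonsingular. The gradient of $L+B$ vanishes at the origin, so $\widetilde W$ is defined. Since $\widetilde W_b$ equals $B_b$ at the minimizing $x$, the function $\widetilde W$ is admissible.

By Lemma 4.3, it remains to compare $W$ and $\widetilde W$ at $b=Tt$. As $B_{tx}$ is nonsingular, for small $(y,t)$ there is a small $x^*$ with

$$B_t(x^*,Tt)=W_t(y,Tt).$$

This is the stationarity condition in (13), so $\hat t(y,x^*)=t$. By (15), $x^*$ is then the stationary point in (14). Consequently,

$$\widetilde W(y,Tt)=L(y,x^*)+B(x^*,Tt)=W(y,Tt).\qquad\square$$

**Theorem 4.1.** Let $\bar u$ be regular, and let $\rho_i=\operatorname{rank}H_i(\bar u)$. There are $C^p$ losses $L_i(x_i,u_i,x_{i+1})$, with $x_i\in\mathbb R^{\rho_i}$, defined near $(0,\bar u_i,0)$, whose sum (5) satisfies $J_x(\bar u,0)=0$, $J_{xx}(\bar u,0)>0$, and

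$$V(u)=\operatorname*{lmin}_x\,J(u,x)\qquad\text{for }u\text{ near }\bar u.$$

**Proof.** Use the normalization above, and put $B_1=V$, which is admissible at stage 2. We choose $\mu_n,\mu_{n-1},\dots,\mu_2$, in this order, so that

$$(B_i)_{tt}(0)<(B_{i+1})_{tt}(0),\qquad 1\le i<n, \tag{16}$$

where $t$ denotes the coordinates selected at stage $i+1$. This is possible by (12). The right side of (16) exceeds $V_{tt}(0)$ by a positive-definite matrix, which is fixed once $\mu_{i+1}$ is chosen. The left side tends to $V_{tt}(0)$ as $\mu_i\to\infty$, and equals $V_{tt}(0)$ when $i=1$.

Define $L_n=B_n$ and, for $i<n$,

$$L_i(x_i,u_i,x_{i+1})=\operatorname*{lmax}_t\,\big[B_i(x_i,u_i,T_{i+1}t)-B_{i+1}(x_{i+1},T_{i+1}t)\big]. \tag{17}$$

Lemma 4.4, applied at stage $i+1$ to $W=B_i$, yields

$$B_i(x_i,u_i,\dots,u_n)=\operatorname*{lmin}_{x_{i+1}}\,\big[L_i(x_i,u_i,x_{i+1})+B_{i+1}(x_{i+1},u_{i+1},\dots,u_n)\big]. \tag{18}$$

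Thus, eliminating $x_n,x_{n-1},\dots,x_2$ from $J$ in turn leaves $B_1=V$.

By the first identity in (9), the successive minimizers form a stationary point of $J(u,\cdot)$, which is $x=0$ when $u=0$. By the second, the positive-definite Hessians of the minimizations (18) are the pivots of block Gaussian elimination on $J_{xx}(0,0)$. Hence $J_{xx}(0,0)>0$. □

**Remark 4.1.** Formulas (11) and (17) use $V$ only on coordinate slices through $\bar u$ of dimension at most $m+2\max_i\rho_i$. The rank condition forces the resulting control problem to reproduce $V$ on a full neighborhood in $\mathbb R^{nm}$.

To pass to a global statement, we need one more notion. A *patch* consists of open balls $U_i\subset\mathbb R^m$ and $X_i\subset\mathbb R^{d_i}$, together with bounded $C^p$ losses on the sets

$$Z_i=X_i\times U_i\times X_{i+1}.$$

We require the sum (5) to be at least $V(u)$ whenever $(x_i,u_i,x_{i+1})\in Z_i$ for all $i$. The factors $X_1$ and $X_{n+1}$ are absent. The *core* $K_i\subset Z_i$ is the product of the concentric closed balls of half the radii.

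**Lemma 4.5.** Consider a sequence of patches with common state dimensions $d_2,\dots,d_n\ge1$. After a translation and scaling of the states of each patch, there are globally defined $C^p$ losses which agree with those of every patch on its cores and satisfy $J(u,x)\ge V(u)$ for all $u$ and $x$.

**Proof.** A superscript $k$ marks the $k$th patch. Move $X_i^k$ onto the unit ball centered at $(3k,0,\dots,0)$. For each $i$, the sets $Z_i^k$ are then disjoint and form a locally finite family.

Choose a smooth function $g$ on $\mathbb R^m$ with

$$g(y)\ge\max\{|V(u)|:\ |u_j|\le|y|\text{ for all }j\}.$$

Then $V(u)\le\sum_ig(u_i)$. Put

$$C_k=\sum_i\sup_{Z_i^k}|L_i^k-g(u_i)|.$$

For $2\le i\le n$, choose smooth functions $h_i\ge0$ with $h_i\ge C_k$ on $X_i^k$ for every $k$. Let $h_1=h_{n+1}=0$. Take smooth cutoffs $0\le\chi_i^k\le1$, compactly supported in $Z_i^k$ and equal to one on $K_i^k$. Define

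$$M_i=g(u_i)+h_i(x_i)+h_{i+1}(x_{i+1}),\qquad L_i=M_i+\sum_k\chi_i^k\,(L_i^k-M_i).$$

These losses are $C^p$ and have the required values on the cores. On $Z_i^k$ we have $M_i\ge g(u_i)+C_k\ge L_i^k$, and hence $L_i\ge L_i^k$.

Fix $(u,x)$, and give stage $i$ the label $k$ if $(x_i,u_i,x_{i+1})\in Z_i^k$. Adjacent labeled stages share a state, and therefore have the same label. If all stages are labeled, then $J(u,x)\ge V(u)$ by the definition of a patch.

Otherwise, consider a maximal run of labeled stages, with label $k$. The sum of $L_i-g(u_i)$ over the run is at least $-C_k$. The run shares a state with some unlabeled stage. There $L_i=M_i$, and the $h$-term of the shared state is at least $C_k$. Distinct runs are compensated in this way by distinct terms. It follows that

$$J(u,x)\ge\sum_ig(u_i)\ge V(u).\qquad\square$$

We can now prove the main result.

**Theorem 4.2.** Let $V\in C^p(\mathbb R^{nm})$, where $2\le p\le\infty$.

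(a) Every transcription of $V$ that is exact at all regular policies has $d_i\ge r_i$ for $2\le i\le n$.

(b) There is a free transcription with $C^p$ losses and $d_i=r_i$ for $2\le i\le n$ that is exact at all regular policies. It can also be made exact on any prescribed countable set.

In particular, if every $H_i$ has constant rank, then

$$V(u)=\min_{x_i\in\mathbb R^{r_i}}\ \sum_{i=1}^nL_i(x_i,u_i,x_{i+1})\qquad\text{for every }u,$$

and none of these dimensions can be lowered.

**Proof.** The set on which $\operatorname{rank}H_i=r_i$ is open and nonempty, so it contains a ball of regular policies. Lemmas 4.1 and 4.2 give (a).

For (b), suppose first that some $r_i$ is zero. Then $V(a,b)=V(a,0)+V(0,b)-V(0,0)$. Each remaining block (2) is a block of one summand, bordered by zeros. The summands can therefore be transcribed separately, a function of a single stage being its own loss. So we may assume that all $r_i\ge1$.

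Let $\bar u$ be regular, and let $x(u)$ be the local minimizer in Theorem 4.1. Choose balls $X_i$ about $0$ and $U_i$ about $\bar u_i$ so that $J$ is defined, with $J_{xx}>0$, on the closure of their product. Shrink the $U_i$ until each $x_i(u)$ stays in the ball of half the radius of $X_i$. By convexity in $x$, we obtain a patch. For every $u$ near $\bar u$, its cost equals $V(u)$ on a trajectory lying in the cores. If $\rho_i<r_i$, append state coordinates on which the losses do not depend. Countably many of the neighborhoods just obtained cover the regular policies, and we retain the corresponding patches.

Next, take a countable dense set of policies that contains the prescribed set. For each $\bar u$ in it, let $U_i$ be the unit ball about $\bar u_i$, let $X_i$ be any ball in $\mathbb R^{r_i}$, and put

$$L_i=V(\bar u)/n+V_{u_i}(\bar u)\cdot(u_i-\bar u_i)+\tfrac12\kappa|u_i-\bar u_i|^2, \tag{19}$$

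where $\kappa$ is the supremum of $\|\mathcal V\|$ on $\prod_iU_i$. The sum of these losses lies between $V(u)$ and $V(u)+\kappa|u-\bar u|^2$. They therefore define a patch.

Apply Lemma 4.5 to both collections together. Then $J\ge V$ everywhere, and equality is attained at each regular policy and each prescribed policy. For arbitrary $u$, let $\bar u\to u$ in (19). Since $\kappa$ remains bounded, (4) follows. □

**Remark 4.2.** The patches (19) alone give every $V$ a transcription with scalar states, in general without attainment. Some requirement of exactness is therefore needed for the state dimension to have meaning.

The first consequence returns to the comparison made in Ref. 1. Locally, the Newton step can be realized as a DDP step at the minimal state dimension.

**Corollary 4.1.** Let $\bar u$ be regular, with $\mathcal V(\bar u)>0$. The losses of Theorem 4.1 can be chosen strongly convex near $(0,\bar u_i,0)$. For $u$ near $\bar u$, one DDP iteration from the nominal policy $(u,x(u))$ changes $u$ by $-\mathcal V(u)^{-1}\nabla V(u)$.

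**Proof.** The Hessian of $J$ at $(\bar u,0)$ is positive definite, because $J_{xx}>0$ and its Schur complement is $\mathcal V(\bar u)$. We redistribute it by a standard convexification (compare Ref. 17).

Let $\ell_i$ be the second-order Taylor term of $L_i$ in the variable $z_i=(x_i,u_i-\bar u_i,x_{i+1})$. For small $\eta>0$, the form $\sum_i(\ell_i-\eta|z_i|^2)$ is positive definite. Let $q_i(x_i)$ be the minimum of $\sum_{j\ge i}(\ell_j-\eta|z_j|^2)$ over all its variables other than $x_i$. Each $q_i$ is a quadratic form, $q_1=q_{n+1}=0$, and

$$\ell_i+q_{i+1}(x_{i+1})-q_i(x_i)\ge\eta|z_i|^2.$$

Replacing $L_i$ by $L_i+q_{i+1}-q_i$ leaves $J$ unchanged and makes each loss locally strongly convex.

The dynamics are linear, so DDP minimizes the quadratic Taylor model of $J$ exactly. That is, it takes the Newton step for $J$ (Ref. 1, Corollary 4.1). At $(u,x(u))$ we have $J_x=0$ and $J_u=\nabla V$. Eliminating $\delta x$ from the Newton equations and using (9) leaves $\mathcal V\,\delta u=-\nabla V$. □

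The second consequence is that a smooth worst-case cost can be rewritten as a best-case cost without enlarging the state. No concavity in the disturbance is needed.

**Corollary 4.2.** Suppose that the $C^2$ function $V$ satisfies $V(u)=\max_vJ(u,v)$ for all $u$, where $J$ has the form (3) with state dimensions $d_i$. Then $V$ has a free transcription, in the minimizing sense (4), which has state dimensions at most $d_i$ and is exact at all regular policies.

**Proof.** The problem with losses $-L_i$ is an everywhere exact transcription of $-V$. The functions $V$ and $-V$ have the same ranks, so Theorem 4.2(a) gives $r_i\le d_i$. Now apply part (b) to $V$. □

Minimal transcriptions are not unique, as the freedom in (11) shows. The state and costate together, however, are locally determined up to a canonical transformation.

**Proposition 4.1.** Let $\bar u$ be regular. Consider two $C^\infty$ transcriptions with $d_i=\operatorname{rank}H_i(\bar u)$, each having a $C^\infty$ minimizer $v(u)$ near $\bar u$. Let $x$ and $\lambda=G_x$ be the state and costate at stage $i$ along the minimizer. Near $\bar u$, the two maps $u\mapsto(x,\lambda)$ differ by a local diffeomorphism of $\mathbb R^{2d_i}$ that preserves $\sum_jd\lambda_j\wedge dx_j$.

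**Proof.** The function $J-V$ is nonnegative and vanishes at $(u,v(u))$. Hence $G_{v^+}=0$ and $G_b=V_b$ there. Along the minimizer, therefore, $dG=\lambda\cdot dx+V_b\cdot db$. Taking the exterior derivative, with $j,k$ indexing scalar coordinates, gives

$$\sum_jd\lambda_j\wedge dx_j=-\sum_{j,k}(H_i)_{jk}\,da_j\wedge db_k. \tag{20}$$

The right side has rank $2d_i$ and depends only on $V$. Thus $u\mapsto(x,\lambda)$ is a submersion, and the kernel of its differential is the kernel of that form. Two submersions with the same kernels differ locally by a diffeomorphism. By (20), this diffeomorphism preserves the stated form. □

## 5. Examples

**Example 5.1.** The test problem of Ref. 1 is

$$V(u)=\sum_{i=1}^n\Big[\tfrac12u_i^2+\tfrac12\Big(\sum_{j\le i}e^{u_j}\Big)^2\Big].$$

For $j<k$, the Hessian entry is $(n-k+1)e^{u_j}e^{u_k}$, so every $H_i$ has rank one. For $n=2$, a free transcription with convex losses is

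$$L_1=\tfrac12u_1^2+e^{2u_1}+\tfrac12e^{2u_1+x_2},\qquad L_2=\tfrac12u_2^2+\tfrac12e^{2u_2}+\tfrac12e^{2u_2-x_2}.$$

The minimizing state is $x_2=u_2-u_1$, which depends on the future as well as the past.

From the origin, the DDP backward run gives $\delta u_2=-\frac25+\frac15\delta x_2$ and

$$7\delta u_1+\delta x_2=-3,\qquad \delta u_1+\tfrac45\delta x_2=-\tfrac25.$$

Hence $\delta u=(-10/23,-9/23)\approx(-0.4348,-0.3913)$. This is the Newton iterate in Table 2 of Ref. 1. On the direct transcription used there, DDP gives $(-0.4762,-0.4053)$.

**Example 5.2.** Auxiliary controls cannot be omitted. Let $m=1$ and $\ell(t)=\sqrt{1+t^2}$, and put

$$V(u)=\tfrac12|u|^2+\min_z\sum_{j=1}^n\ell(z-u_j).$$

The minimizer $z(u)$ is unique and analytic, and $V$ is analytic and strongly convex. With $c_j=\ell''(z(u)-u_j)>0$, we have

$$\frac{\partial z}{\partial u_k}=\frac{c_k}{\sum_lc_l},\qquad \frac{\partial^2V}{\partial u_j\,\partial u_k}=-\frac{c_jc_k}{\sum_lc_l}\quad(j\ne k).$$

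Every $H_i$ thus has rank one everywhere. We claim that every direct transcription has $d_i\ge i-1$.

Suppose that two pasts $a,a'$ lead to the same state $x_i$. Then $V(a,b)-V(a',b)$ is independent of $b$. Differentiating in $u_n$, and using the injectivity of $\ell'$, gives $z(a,b)=z(a',b)$ for all $b$. As $u_n$ varies, this common value covers an interval. The stationarity equations for $z$ imply that

$$\sum_{j<i}\ell'(z-u_j)=\sum_{j<i}\ell'(z-u_j')$$

on that interval, and hence on $\mathbb R$ by analyticity.

Differentiate this identity and take Fourier transforms. Since $\ell''$ is positive and integrable, its transform is nonzero near the origin and can be canceled there. Expanding about the origin shows that $a$ and $a'$ have the same power sums, so they differ by a permutation.

The continuous map $a\mapsto x_i$ is therefore injective on the open set $u_1<\dots<u_{i-1}$. Invariance of domain proves the claim. Because $V$ is symmetric, reordering the variables does not help.

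**Example 5.3.** For finite $p$, the irregular policies cannot in general be included in Theorem 4.2(b). Given an integer $q\ge1$, we construct a two-stage $C^p$ objective with $r_2=1$ whose everywhere exact transcriptions all have $d_2\ge q$. We use a rank-one map covering a cube, of the kind introduced by Kaufman (Ref. 18).

Let $k=4^p+1$ and $m=k^q$. List the vectors of $\{0,\dots,k-1\}^q$ as $\omega_1,\dots,\omega_m$. Let $D$ be the closed unit ball of $\mathbb R^m$, and put $F_j(a)=e_j/2+a/4$, where $e_j$ is the $j$th unit vector. The balls $F_j(D)$ are disjoint and interior to $D$. Choose smooth cutoffs $\theta_j$, with disjoint supports interior to $D$, such that $\theta_j=1$ near $F_j(D)$.

For a word $w=j_1\cdots j_l$, let $F_w=F_{j_1}\circ\dots\circ F_{j_l}$. Define

$$\psi=\sum_j\theta_j\omega_j,\qquad \phi=\sum_{l\ge0}k^{-l-1}\sum_{|w|=l}\psi\circ F_w^{-1}.$$

The terms of level $l$ have disjoint supports and $C^p$ norm $O((4^p/k)^l)$. Hence $\phi\in C^p$. The derivative of the term $w$ has rank at most one and vanishes outside $F_w(D)\setminus\bigcup_jF_w(F_j(D))$. These sets are pairwise disjoint, so $\operatorname{rank}\phi'\le1$ everywhere.

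At the common point of the nested balls belonging to a sequence $j_1,j_2,\dots$, the value of $\phi$ is $\sum_{l\ge1}k^{-l}\omega_{j_l}$. The range of $\phi$ thus contains $[0,1]^q$.

Regard $\mathbb R^q$ as a coordinate subspace of $\mathbb R^m$, and let $V(u_1,u_2)=\phi(u_1)\cdot u_2$. Then $r_2=1$. For $s\in[0,1]^q$, choose $a(s)$ with $\phi(a(s))=s$, and put $u(s)=(a(s),-s)$. We obtain $\Delta(u(s),u(s'))=|s-s'|^2$. By Lemma 4.2, an everywhere exact transcription has $d_2\ge q$.

**Example 5.4.** Even with constant ranks, a globally smooth choice of minimizing state may be impossible in Theorem 4.2(b). Let $m=n=2$, write $u_1=(\xi,\eta)$, and put $\gamma=(1-\xi^2)e^\eta$. Let $\theta$ be smooth, zero on $[0,\infty)$, and positive on $(-\infty,0)$. Define

$$\phi(u_1)=\big(\gamma,\ \operatorname{sign}(\xi)\,\theta(\gamma)\big),\qquad V=\phi(u_1)\cdot u_2.$$

The function $V$ is smooth. Since $\nabla\gamma$ never vanishes, $H_2$ has rank one everywhere.

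Suppose that a free transcription with scalar state had a $C^1$ minimizer $x(u)$. Differentiating in $u_2$ at $u_2=0$ gives

$$\phi(u_1)=\Phi(x(u_1,0)),\qquad\text{where }\Phi(x)=(L_2)_{u_2}(x,0).$$

As $\nabla\gamma\ne0$, the first component of $\Phi$ has nonzero derivative throughout the range of $x(\cdot,0)$. That range is an interval, so the first component is injective on it. Hence $\phi$ is a function of $\gamma$. This is false, since the points $(\pm2,0)$ have equal $\gamma$ and different $\phi$.

## 6. Finite-State Transcriptions

Discrete dynamic programming works with finitely many states, and its cost depends on how their number grows with the required accuracy. The Hessian ranks determine this growth as well.

Let $\Omega\subset\mathbb R^{nm}$ be a nondegenerate closed cube with edges parallel to the axes. A *finite-state model of accuracy* $\varepsilon$ consists of finite sets $\mathcal X_2,\dots,\mathcal X_n$ and arbitrary losses with values in $\mathbb R\cup\{+\infty\}$, such that

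$$\widehat V(u)=\min_{x_i\in\mathcal X_i}\ \sum_{i=1}^nL_i(x_i,u_i,x_{i+1})$$

satisfies $|\widehat V-V|\le\varepsilon$ on $\Omega$.

For max-plus approximation of value functions of $d$ variables, Gaubert, McEneaney, and Qu (Ref. 19) found the exponent $d/2$. Ref. 20 contains recent work with separable basis functions. In the present setting, the rank takes the place of the number of variables.

**Theorem 6.1.** Suppose that every point of $\Omega$ is regular, and let $\rho_i$ be the rank of $H_i$ on $\Omega$. There are constants $c,C>0$, depending on $V$ and $\Omega$, such that the following statements hold for $0<\varepsilon\le1$.

(a) Every finite-state model of accuracy $\varepsilon$ has $|\mathcal X_i|\ge c\,\varepsilon^{-\rho_i/2}$ for every $i$.

(b) Some finite-state model of accuracy $\varepsilon$ has $|\mathcal X_i|\le C\varepsilon^{-\rho_i/2}$ for every $i$.

**Proof.** For (a), we may assume that $\rho_i\ge1$. By Lemma 4.1, $\Omega$ contains a separating family of dimension $\rho_i$ at stage $i$. Choose a minimizing state sequence for each member.

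If the sequences for $u(s)$ and $u(s')$ meet at stage $i$, they can exchange futures without changing their total cost. This gives

$$\widehat V(a,b')+\widehat V(a',b)\le\widehat V(a,b)+\widehat V(a',b').$$

All four policies lie in $\Omega$. Hence $\Delta(u(s),u(s'))\le4\varepsilon$, and (8) yields $|s-s'|\le\sqrt{8\varepsilon}$. The points of a parameter grid with spacing $3\sqrt\varepsilon$ must therefore use distinct states.

For (b), construct patches from Theorem 4.1 as in the proof of Theorem 4.2, keeping the state dimensions $\rho_i$. By compactness, finitely many of them suffice to give each $u\in\Omega$ a minimizing trajectory in the cores of some patch.

Take a $\delta$-net of size $O(\delta^{-\rho_i})$ in each half-radius state ball, and let $\mathcal X_i$ be the disjoint union of these nets. When the states at a stage belong to one patch and $u_i$ lies in its control ball, use the loss of that patch. Otherwise, use $+\infty$.

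A sequence of finite cost stays in one patch, so $\widehat V\ge V$. At the minimizing trajectory, $J_x=0$. Rounding that trajectory to the nets therefore raises the cost by $O(\delta^2)$, uniformly on $\Omega$. Taking $\delta$ to be a sufficiently small multiple of $\sqrt\varepsilon$ completes the proof. □

## 7. Conclusions

When auxiliary controls are admitted and exactness is required at the regular policies, the off-diagonal Hessian ranks are exactly the state dimensions needed to write a nonlinear program as an optimal control problem. In this sense, the rank structure that permits a stagewise Newton step always comes from an underlying control problem. Near a regular policy with positive-definite Hessian, that problem can be chosen convex, and its DDP step from the minimizing states is the Newton step.

These are representation results. The global transcription need not be convex, and we have not bounded the number of patches or the dependence on $n$ of the constants in Theorem 6.1. Example 5.3 requires finite $p$. We do not know whether every $C^\infty$, or every analytic, objective has a transcription with $d_i=r_i$ that is exact at all policies.
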